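# Capped Sup-MMD Regularization Removes Metastability for Smooth Targets of Fixed Intrinsic Dimension on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein gradient flow of the KL divergence takes exponentially long to move mass across an energy barrier. We prove that an integral probability metric can reduce this time to a polynomial. We consider targets proportional to $e^{-U(Ax)}$ on the $d$-dimensional torus, where $A$ is a surjective integer matrix with $r$ rows, and $\beta$ bounds the norm of $A$ and the first $r+4$ derivatives of $U$. The regularizer is the unsquared supremum of maximum mean discrepancies over translation-invariant kernels with capped spectrum and bounded sixth spectral moment. For a polynomial choice of its two parameters, the regularized objective satisfies a global Polyak–Łojasiewicz inequality with constant $\beta^{-O(1)}$. The exponent depends only on $r$, and the kernel family does not depend on $A$. Consequently, the continuous-time, infinite-particle flow with an exact critic converges in polynomial time from any source of finite entropy. The guarantee extends to finitely many target samples and to learned scores with bounded errors that are small only where the target law of $Ax$ has mass. We also show that exponential slowness returns if the regularizer is dropped, is squared, or, in high dimension, uses a kernel fixed in advance.

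## 1 Introduction

A transport-based sampler moves particles along a velocity field so that their law $\mu_t$ approaches a target $\nu$. For the Wasserstein gradient flow of an objective $\mathcal L$, the dynamics are

$$\frac{\mathrm d}{\mathrm dt}X_t=-\nabla_W\mathcal L(\mu_t)(X_t),\qquad X_t\sim\mu_t .$$

When $\mathcal L=\mathrm{KL}(\cdot\,\|\,\nu)$, the convergence rate is the log-Sobolev constant $\alpha_\nu$. This constant is exponentially small in the height of the barriers between modes.

The paper *Deterministic Transport-Based Sampling via Wasserstein Gradient Flows* (cited as DTS) proposes the objective

$$\mathcal L(\mu)=D(\mu,\nu)+\lambda\,\mathrm{KL}(\mu\,\|\,\nu),\tag{1}$$

where $D$ is a supremum of maximum mean discrepancies (Sup-MMD). Its experiments succeed with small $\lambda$ on problems where the KL flow fails, and it leaves the convergence rate open. Its general argument gives a Polyak–Łojasiewicz (PL) constant of order $\lambda\alpha_\nu e^{-C/\lambda}$, which is worse than the constant without regularization.

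We show that the regularizer gives an exponential gain, once the spectral weights in the supremum are capped and given a moment bound. The results concern smooth targets on the torus that depend on a fixed number $r$ of integer linear forms.

1. **A polynomial PL constant.** For suitable parameters, (1) satisfies a global PL inequality whose constant is inverse polynomial in the smoothness bound $\beta$. There is no assumption on the number, depth or position of the modes (Section 2).

2. **Learned scores and sampled targets.** The flow tolerates bounded score errors that are large where the $r$ relevant variables take unlikely values. For given $\beta$ and $r$, the number of target samples needed is logarithmic in the ambient dimension (Section 3).

3. **Exponential separations.** On a double well, the time becomes exponential again if $D$ is removed, squared, or replaced by one kernel chosen before the target (Section 4).

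**Motivations** McBride et al. (2026) argue that metastability is a structural limitation of standard Wasserstein gradient flow samplers, and they call for nonlocal mechanisms. Existing results on kernel flows do not provide one. Chizat et al. (2026) prove global convergence for the Coulomb kernel at a rate governed by $\min\nu$, which is exponentially small here. For smoother Riesz kernels their result is local. Lin & Rigollet (2026) obtain global rates for the uniform target. To our knowledge, Theorem 1 is the first global PL inequality for a kernel-regularized KL objective whose constant is polynomial in the barrier height. Appendix E discusses other approaches and the origins of our tools.

**Notations** We equip $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized Lebesgue measure and identify measures with their densities. Fourier coefficients are $\hat\mu(k)=\int e^{-ik\cdot x}\mu(\mathrm dx)$. The relative Fisher information is $I(\mu\|\nu)=\int|\nabla\log(\mu/\nu)|^2\mathrm d\mu$. For a function or vector field $u$, we set $\|u\|_{\mathcal A}=\sum_k(1+|k|)^3|\hat u(k)|$.

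## 2 A PL Inequality with a Polynomial Constant

**Capped Sup-MMD** For $M\ge2$, let $\mathcal W_M$ be the set of even functions $w:\mathbb Z^d\to[0,1]$ with $w(0)=0$ and $\sum_k|k|^6w(k)\le M$. Each $w$ is the spectrum of a translation-invariant kernel. Define

$$\mathrm{MMD}_w(\mu,\nu)^2=\sum_k w(k)\,|\hat\mu(k)-\hat\nu(k)|^2,\qquad D(\mu,\nu)=\sup_{w\in\mathcal W_M}\mathrm{MMD}_w(\mu,\nu).$$

DTS takes the supremum over all spectral distributions. Here the cap $w\le1$ makes the maximizer use many frequencies, and the moment bound makes $D$ estimable from samples.

Let $\mathcal F$ be the set of real functions $f$ with $\sum_k|\hat f(k)|^2/w(k)\le1$ for some $w\in\mathcal W_M$, where $0/0=0$. By Cauchy–Schwarz,

$$\sum_k|k|^3|\hat f(k)|\le\sqrt M\qquad(f\in\mathcal F).\tag{2}$$

The map $(z,w)\mapsto|z|^2/w$ is convex and lower semicontinuous, and $\mathcal W_M$ is convex and compact under pointwise convergence. Hence $\mathcal F$ is convex and compact in $C^2$, and

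$$D(\mu,\nu)=\max_{f\in\mathcal F}\int f\,\mathrm d(\mu-\nu).$$

Any maximizer $f$ is called a *critic* of $(\mu,\nu)$. The corresponding Wasserstein gradient of (1) is $\nabla f+\lambda\nabla\log(\mu/\nu)$. Our results hold for every choice of critic.

**Assumption 1.** *The target is $\nu(x)\propto e^{-U(Ax)}$, and for some $\beta\ge2$:*

1. *$A\in\mathbb Z^{r\times d}$ satisfies $A\mathbb Z^d=\mathbb Z^r$ and $\|A\|_{\mathrm{op}}\le\beta$.*
2. *$U\in C^{r+4}(\mathbb T^r)$, and its partial derivatives of orders $1,\dots,r+4$ are bounded by $\beta$.*

**Example 1.** Taking $A$ to be the identity covers every smooth positive density on $\mathbb T^r$. For a fixed potential at low temperature, $\beta$ is proportional to the inverse temperature, and $\alpha_\nu$ is exponentially small in $\beta$ as soon as there are two wells. Taking $A\in\{\pm1\}^{1\times d}$ gives a multimodal target with a hidden direction, and the condition on $A$ becomes $\beta\ge\sqrt d$.

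**Theorem 1.** *There is an exponent $a$, depending only on $r$, with the following property. Under Assumption 1, let $M\ge\beta^a$ and $0<\lambda\le\beta^{-a}$. Then, for every $\mu$ with $I(\mu\|\nu)<\infty$ and every critic $f$ of $(\mu,\nu)$,*

$$\int\Big|\nabla f+\lambda\nabla\log\frac\mu\nu\Big|^2\mathrm d\mu\;\ge\;\lambda\beta^{-a}\,\mathcal L(\mu).$$

Appendix A contains the proof. With $M=1/\lambda=\beta^a$, the PL constant is $\beta^{-2a}$. By (2), the added force is at most $\sqrt M$, so the gain does not come from an exponential rescaling of time.

**Remark 1.** Informally, the proof has two cases. If the critic oscillates rapidly, or varies along $\ker A$, the diffusion in the KL term decreases $D$. Otherwise the cap forces the critic to reproduce the discrepancy, so that $\mu\approx\nu+Df$ in a weak sense. An overfull mode then spills a density of order $D$ into the barrier, however small $\nu$ is there. This gives a dissipation of order $D$, which matches the unsquared regularizer.

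**Additional fast variables** The target may also have further nonuniform coordinates, provided that they mix well conditionally and the regularizer is applied to the remaining ones.

**Corollary 1.** *Let $\pi(x,z)\propto e^{-H(x,z)}$ on $\mathbb T^d\times\mathbb T^n$, with $H\in C^2$ and $\|\nabla_z\nabla_xH\|_{\mathrm{op}}\le K$. Suppose that the $x$-marginal $\nu$ satisfies Assumption 1 and that each $\pi(\cdot\,|\,x)$ satisfies the log-Sobolev inequality $\mathrm{KL}\le I/(2\alpha)$. Take $M,\lambda$ as in Theorem 1. On smooth positive densities $\varrho$ with $x$-marginal $\mu$, the objective $D(\mu,\nu)+\lambda\mathrm{KL}(\varrho\|\pi)$ satisfies the PL inequality with constant*

$$\lambda\Big(2\beta^a\big(1+K^2/\alpha^2\big)+\frac1{2\alpha}\Big)^{-1}.$$

See Appendix B for the proof.

## 3 Application 1: Flow with Learned Scores and a Sampled Target

In practice the critic is computed against an approximation $\tilde\nu$ of the target, and both scores are estimated. The resulting flow is

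$$\partial_t\mu_t=\nabla\cdot(\mu_tG_t),\qquad G_t=\nabla f_t+\lambda(s_t-\tilde s),\tag{3}$$

where $f_t$ is a critic of $(\mu_t,\tilde\nu)$. A *solution* is a weakly continuous distributional solution for which $\mathrm{KL}(\mu_0\|\nu)<\infty$ and $I(\mu_t\|\nu)$ is integrable on bounded time intervals. Lemma 5 shows that solutions exist when $s_t=\nabla\log\mu_t$ and $\tilde s$ is continuous. We measure the error in $\tilde\nu$ by

$$\zeta=\sup_{k\ne0}\frac{|\hat{\tilde\nu}(k)-\hat\nu(k)|}{|k|}.$$

**Assumption 2.** *For some $\tau\ge0$:*

1. *$\|s_t-\nabla\log\mu_t\|^2_{L^2(\mu_t)}\le\tau$ for almost every $t$.*
2. *$|\tilde s(x)-\nabla\log\nu(x)|\le\xi(Ax)$ for some $\xi:\mathbb T^r\to[0,\beta]$ with $\int\xi(Ax)^2\nu(\mathrm dx)\le\tau$.*

When $r=d$, the second condition says that the error is bounded by $\beta$ and small in $L^2(\nu)$. The learned score may therefore be uninformative near the source and between the modes, which is the situation described in DTS. When $r<d$, the condition is stronger than an $L^2(\nu)$ bound, because it takes the worst error on each fibre of $A$.

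**Theorem 2.** *There is an exponent $a$, depending only on $r$, with the following property. Under Assumptions 1 and 2, let $M\ge\beta^a$ and $0<\lambda\le\beta^{-a}$. Then every solution of (3) satisfies, for all $t\ge0$,*

$$\mathrm{KL}(\mu_t\|\nu)\le e^{-\lambda\beta^{-a}t}\Big(\mathrm{KL}(\mu_0\|\nu)+\frac{2\sqrt M}\lambda\Big)+\beta^a\Big(\tau+\frac{\sqrt M\,\zeta}\lambda\Big).$$

*If $\tilde\nu$ is the empirical measure of $N$ independent samples from $\nu$, and $\eta\in(0,1)$, then $\zeta\le2\sqrt{\log(32d/\eta)/N}$ with probability at least $1-\eta$.*

Appendix C contains the proof. Take $M=1/\lambda=\beta^a$ and $\epsilon\in(0,1)$. The KL error is then at most $\epsilon$ from time

$$O\Big(\beta^{2a}\log\frac{\beta+\mathrm{KL}(\mu_0\|\nu)}\epsilon\Big)$$

onward, provided that $\tau\le\beta^{-a}\epsilon/3$ and $N\ge36\beta^{5a}\epsilon^{-2}\log(32d/\eta)$. With exact inputs, the same parameters work for every $\epsilon$.

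## 4 Application 2: Separation from Squared and Fixed-Kernel Regularization

We compare (1) with three objectives that use the same $M$ and $\lambda$:

$$\text{(i) }\lambda\mathrm{KL},\qquad\text{(ii) }\tfrac12D^2+\lambda\mathrm{KL},\qquad\text{(iii) }\mathrm{MMD}_w+\lambda\mathrm{KL}\ \text{ for a fixed }w\in\mathcal W_M .$$

**Theorem 3.** *Let $\beta$ exceed an absolute constant and let $d=\lceil\beta\rceil$. Suppose that $M\ge2$, $0<\lambda\le1$ and $M/\lambda\le e^{\beta/256}$. For each of (i)–(iii), and every choice of $w$ in (iii), there are a target satisfying Assumption 1 with $r=1$ and a gradient flow trajectory with $\mu_0\le2\nu$ such that*

$$\|\mu_t-\nu\|_{L^1}\ge\frac\lambda{8M}\qquad\text{for all }t\le e^{\beta/256}.$$

Appendix D contains the proof. For $M=1/\lambda=\beta^a$, Theorem 2 and Pinsker's inequality show that the exact flow of (1) passes this accuracy in time $O(\beta^{2a}\log\beta)$.

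## Conclusion

For smooth targets of fixed intrinsic dimension on the torus, a capped and unsquared Sup-MMD replaces the exponentially small rate of the KL flow by a polynomial one. Squaring the regularizer destroys this gain, and so does fixing the kernel in high dimension.

The analysis is in continuous time with infinitely many particles. It assumes an exact critic, whose computation may be expensive in high dimension. The regularizer needs samples or Fourier coefficients of the target, so this is not a method for sampling from an unnormalized density alone. We have not optimized $a$. The uncapped Sup-MMD and the extension to $\mathbb R^d$ are not settled here.

## References

- Ambrosio, Gigli & Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser.
- Arbel, Korba, Salim & Gretton (2019). Maximum mean discrepancy gradient flow. *NeurIPS.*
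- Bakry, Gentil & Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- Cao, Chen, Sridharan & Wu (2026). On the robustness of Langevin dynamics to score function error. arXiv:2603.11319.
- Chen & Eldan (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS.*
- Chewi, Le Gouic, Lu, Maunu & Rigollet (2020). SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. *NeurIPS.*
- Chizat, Colombo, Colombo & Fernández-Real (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
- DTS. *Deterministic Transport-Based Sampling via Wasserstein Gradient Flows.* Manuscript.
- Erbar (2010). The heat equation on manifolds as a gradient flow in the Wasserstein space. *Ann. Inst. H. Poincaré Probab. Statist.*
- Kang, Sharrock, Cheng, Briol & Chen (2026). A gradient flow perspective on minimum MMD estimation. arXiv:2607.03871.
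- Koehler & Vuong (2024). Sampling multimodal distributions with the vanilla score. *ICLR.*
- Lelièvre (2009). A general two-scale criteria for logarithmic Sobolev inequalities. *J. Funct. Anal.*
- Lelièvre, Lin & Monmarché (2025). Convergence rates for an adaptive biasing potential scheme from a Wasserstein optimization perspective. arXiv:2501.17979.
- Lelièvre, Rousset & Stoltz (2008). Long-time convergence of an adaptive biasing force method. *Nonlinearity.*
- Lin & Rigollet (2026). Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008.
- Lu, Lu & Nolen (2019). Accelerating Langevin sampling with birth-death. arXiv:1905.09863.
- Matthes, McCann & Savaré (2009). A family of nonlinear fourth order equations of gradient flow type. *Comm. PDE.*
- McBride, Khandagale, Garcia-Cardona & Lin (2026). Wasserstein gradient flows and forward-only diffusion are not enough for multimodal sampling. arXiv:2610.02081.
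- Oelschläger (1990). Large systems of interacting particles and the porous medium equation. *J. Differential Equations.*
- Otto & Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
- Sriperumbudur, Fukumizu, Gretton, Lanckriet & Schölkopf (2009). Kernel choice and classifiability for RKHS embeddings of probability distributions. *NeurIPS.*

## A Proof of Theorem 1

We write $X\lesssim Y$ if $X\le\beta^cY$ with $c$ depending only on $r$. Since $\beta\ge2$, this absorbs constants that depend on $r$. On $\mathbb T^r$, Cauchy–Schwarz and Parseval's identity give $\|u\|_{\mathcal A}\lesssim\|u\|_{C^{r+3}}$.

Set

$$V=U\circ A,\qquad\Gamma=\det(AA^\top),\qquad A^+=A^\top(AA^\top)^{-1},\qquad P=\mathrm{Id}-A^+A.$$

Then $\Gamma$ is an integer in $[1,\beta^{2r}]$, so the singular values of $A$ lie in $[\beta^{1-r},\beta]$. The matrix $P$ is the orthogonal projection onto $\ker A$, and $\Gamma P$ has integer entries. Since $A$ has an integer right inverse, every $k\in\mathbb Z^d$ satisfies

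$$k\in A^\top\mathbb Z^r\qquad\text{or}\qquad|Pk|\ge1/\Gamma.\tag{4}$$

Write $\bar\mu=A_\sharp\mu$ and $\bar\nu=A_\sharp\nu$. Then $\bar\nu\propto e^{-U}$ and $\nu=\bar\nu\circ A$. We lift a vector field $u$ on $\mathbb T^r$ to $u^\uparrow(x)=A^+u(Ax)$. The lift satisfies $\nabla\cdot u^\uparrow=(\nabla\cdot u)\circ A$ and $\|u^\uparrow\|_{\mathcal A}\lesssim\|u\|_{\mathcal A}$.

We allow a general probability measure $\tilde\nu$ throughout, since Theorem 2 needs it.

### A.1 Structure of the critic

Suppose $D=D(\mu,\tilde\nu)>0$. Let $f$ be a critic, and put $m=(\mu-\tilde\nu)/D$ and $h=\hat m$. The equality case of Cauchy–Schwarz shows that $\hat f=wh$, where $w$ maximizes $\sum w|h|^2$ over $\mathcal W_M$. The maximum equals $1$. Define

$$R^2=\sum_k|k|^2w|h|^2,\qquad R_\perp^2=\sum_k|Pk|^2w|h|^2,\qquad\delta=R_\perp+RM^{-1/(r+6)}.$$

Let $g$ be the function on $\mathbb T^r$ with $\hat g(j)=\hat f(A^\top j)$. Then $f_\perp=f-g\circ A$ and its derivatives are orthogonal to all functions of $Ax$.

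**Lemma 1** (Critic lemma).

1. *On $\mathbb T^d$, $|\int u\cdot\nabla f\,\mathrm dm|\le R\|u\|_{\mathcal A}$ and $|\int\varphi\,\mathrm dm|\le\|\varphi\|_{\mathcal A}$.*
2. *$\int g=0$, $\|\nabla g\|_2\lesssim R$, and $0\le1-\|g\|_2^2\lesssim\delta^2$.*
3. *For every vector field $u$ on $\mathbb T^r$ with $\|u\|_{\mathcal A}<\infty$,*
$$\Big|\int u^\uparrow\cdot\nabla f\,\mathrm dm-\int_{\mathbb T^r}g\,u\cdot\nabla g\Big|\lesssim\delta R\,\|u\|_{\mathcal A}.$$

*Proof.* We have

$$\int u\cdot\nabla f\,\mathrm dm=\sum_{j,k}\big(\hat u(j)\cdot ik\big)\,w(k)h(k)\,\overline{h(k+j)}.\tag{5}$$

For $k\ne0$ we have $|k+j|\le|k|(1+|j|)$. Hence the even part of $l\mapsto(1+|j|)^{-6}w(l-j)\mathbf 1_{l\neq0}$ belongs to $\mathcal W_M$. Since $|h|$ is even and $h(0)=0$, it follows that

$$\sum_kw(k)|h(k+j)|^2\le(1+|j|)^6.$$

Cauchy–Schwarz in $k$ gives the first bound of part 1. The weight $|j|^{-6}\mathbf 1_{\{\pm j\}}$ also belongs to $\mathcal W_M$, so $|h(j)|\le|j|^3$. This gives the second bound.

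Next let $\theta=\sup\{|h(k)|/|k|^3:k\ne0,\ w(k)<1\}$. Then

$$|h(k)-\hat f(k)|\le\theta|k|^3\qquad\text{for all }k.\tag{6}$$

We claim that

$$\theta\sqrt M\lesssim\delta.\tag{7}$$

Suppose $\theta>0$. Optimality of $w$ implies $\sum|k|^6w=M$, since otherwise some weight with $h(k)\neq0$ could be increased. It also implies $|h(k)|\ge\theta|k|^3$ whenever $w(k)>0$. Otherwise, moving budget from $\pm k$ to an unsaturated pair with a larger ratio would increase the objective.

Define $k_0$ by $3^rk_0^{r+6}=M/2$. The nonzero points of $A^\top\mathbb Z^r$ with $|k|\le k_0$ are $1$-separated in an $r$-dimensional space, so there are at most $(3k_0)^r$ of them. They contribute at most $M/2$ to $\sum|k|^6w$. The other frequencies therefore contribute at least $M/2$, and (4) gives

$$\frac{\theta^2M}2\le\sum_{k\notin A^\top\mathbb Z^r}w|h|^2+\sum_{|k|>k_0}w|h|^2\le\Gamma^2R_\perp^2+\frac{R^2}{k_0^2}.$$

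This proves (7).

For part 2, use $\hat f(0)=0$, the bound $|j|\lesssim|A^\top j|$, and

$$0\le1-\|f\|_2^2=\sum_kw(1-w)|h|^2\le\theta^2M,\qquad\|f_\perp\|_2^2\le\Gamma^2R_\perp^2.$$

For part 3, apply (5) to $u^\uparrow$ and replace $h(k+j)$ by $\hat f(k+j)$. By (6), the error is at most

$$\theta\,\|u^\uparrow\|_{\mathcal A}\sum_k|k|^4w|h|\le\theta\sqrt M\,R\,\|u^\uparrow\|_{\mathcal A}.$$

The new sum equals

$$\int f\,u^\uparrow\cdot\nabla f=-\frac12\int(\nabla\cdot u)(Ax)\,f^2=\int_{\mathbb T^r}g\,u\cdot\nabla g-\frac12\int(\nabla\cdot u)(Ax)\,f_\perp^2.$$

The last term is at most $\Gamma^2R_\perp^2\|u\|_{\mathcal A}$ in absolute value. Now use (7) and $R_\perp^2\le\delta R$. $\square$

### A.2 A test field that crosses the barrier

The next lemma will be applied with $q=D/(D+\bar\nu)$. In that case $1-q+qg=(\bar\nu+Dg)/(\bar\nu+D)$. The lemma does not require this factor to be nonnegative.

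**Lemma 2** (Overflow lemma). *There is $c=c(r)$ with the following property. Let $\Lambda\ge2$, and let $q:\mathbb T^r\to[0,1]$ be $\Lambda$-Lipschitz. Let $g\in C^1(\mathbb T^r)$ satisfy $\int g=0$, $\frac12\le\|g\|_2\le1$ and $\|\nabla g\|_2\le\Lambda$. Then there is a smooth vector field $v$ with*

$$\|v\|_{C^{r+3}}\le\Lambda^c,\qquad\int(1-q+qg)\,v\cdot\nabla g\ge1.$$

*Proof.* In this proof, $C,c_1,c_2,c_3$ depend only on $r$. Let $\chi(t)=t^2(1-t)$ on $[0,1]$ and $\chi=0$ elsewhere. Let $\Phi(t)=\int_0^t\chi$. Then $\Phi$ is nondecreasing, vanishes for $t\le0$, is at most $1/12$, and satisfies $\Phi(t)\ge t^3/12$ on $[0,1]$.

*Step 1: the variance of $\Phi(g)$.* Put $p=2+4/r$. The Sobolev inequality gives $\|g\|_p\le C\Lambda$. Interpolating $L^2$ between $L^1$ and $L^p$ gives

$$\omega:=\int g_+=\tfrac12\|g\|_1\ge\Lambda^{-c_1}.$$

By Cauchy–Schwarz, $\{g<0\}$ has measure at least $\omega^2$, and $\{g>\omega/2\}$ has measure at least $\omega^2/4$. On the first set $\Phi(g)=0$, and on the second $\Phi(g)\ge\omega^3/96$. Hence

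$$\operatorname{Var}\Phi(g)\ge\frac{\omega^{10}}{4\cdot96^2}\ge\Lambda^{-c_2}.$$

*Step 2: a rough test field.* Solve $-\Delta\phi=\Phi(g)-\int\Phi(g)$. The gradient of the Green function is integrable, so $\|\nabla\phi\|_\infty\le C$. Parseval's identity gives $\|\nabla^2\phi\|_2\le1$.

For $q\in[0,1]$, define $\Theta(t,q)=\chi(t)/(1-q+qt)$ when $0<t<1$, and $\Theta=0$ otherwise. The denominator is at least $t$ on $(0,1)$. Therefore $\Theta$ is continuous, with $0\le\Theta\le1$, $|\partial_t\Theta|\le3$ and $|\partial_q\Theta|\le1$.

The field $v_0=\Theta(g,q)\nabla\phi$ thus satisfies $\|v_0\|_\infty\le C$ and $\|\nabla v_0\|_2\le C\Lambda$. Moreover,

$$\int(1-q+qg)\,v_0\cdot\nabla g=\int\nabla\phi\cdot\nabla\Phi(g)=\operatorname{Var}\Phi(g).$$

*Step 3: smoothing.* Let $v_\varepsilon$ be a mollification of $v_0$ at scale $\varepsilon$. Then $\|v_\varepsilon\|_{C^{r+3}}\le C\varepsilon^{-r-3}$. Interpolating between $L^2$ and $L^\infty$ gives $\|v_\varepsilon-v_0\|_{r+2}\le C(\varepsilon\Lambda)^{2/(r+2)}$. Since $\frac1{r+2}+\frac1p+\frac12=1$, Hölder's inequality yields

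$$\Big|\int(1-q+qg)(v_\varepsilon-v_0)\cdot\nabla g\Big|\le C\Lambda^2(\varepsilon\Lambda)^{2/(r+2)}.$$

Choose $\varepsilon=\Lambda^{-c_3}$ so that the right side is at most $\Lambda^{-c_2}/2$, and take $v=2\Lambda^{c_2}v_\varepsilon$. $\square$

### A.3 The dissipation estimate

For a critic $f$ of $(\mu,\tilde\nu)$, write

$$D=D(\mu,\tilde\nu),\qquad I=I(\mu\|\nu),\qquad E=\sqrt M\,\zeta,\qquad Q=\int\Big|\nabla f+\lambda\nabla\log\frac\mu\nu\Big|^2\mathrm d\mu .$$

**Proposition 1.** *There is $a_0=a_0(r)$ such that, under Assumption 1, if $M\ge\beta^{a_0}$, $0<\lambda\le\beta^{-a_0}$ and $I<\infty$, then*

$$\lambda D+\lambda^2I\lesssim Q+\lambda E.$$

*Proof.* Let $\Delta_Pf=\nabla\cdot(P\nabla f)$. We have $|\int\varphi\,\mathrm d(\tilde\nu-\nu)|\le\zeta\sum|k||\hat\varphi(k)|\le E\|\varphi\|_{\mathcal A}$. Together with (2), the first of these inequalities gives

$$\Big|\int\Delta f\,\mathrm d(\tilde\nu-\nu)\Big|\le E,\qquad\Big|\int\Delta_Pf\,\mathrm d(\tilde\nu-\nu)\Big|\le E,\qquad\Big|\int u\cdot\nabla f\,\mathrm d(\tilde\nu-\nu)\Big|\le E\|u\|_{\mathcal A}.\tag{8}$$

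Put $B=1+\|\nabla V\|_{\mathcal A}\lesssim1$, $S=\int|\nabla f|^2\mathrm d\mu$ and $Q'=Q+2\lambda BE$. Expanding the square and integrating by parts,

$$Q=S+2\lambda\int(-\Delta f+\nabla V\cdot\nabla f)\,\mathrm d(\mu-\nu)+\lambda^2I.$$

Here we subtracted $\nu$ because the integrand has zero $\nu$-mean.

If $D=0$, then $\mu=\tilde\nu$ and (8) gives $\lambda^2I\le Q'$, which suffices. Suppose $D>0$, so that $\mu-\nu=Dm+(\tilde\nu-\nu)$. Since $-\int\Delta f\,\mathrm dm=R^2$, Lemma 1(1) and (8) give

$$S+2\lambda D(R^2-BR)+\lambda^2I\le Q'.\tag{9}$$

In particular,

$$S+\lambda^2I\le Q'+\tfrac12\lambda B^2D.\tag{10}$$

It therefore suffices to prove $\lambda D\lesssim Q'$. Let $\kappa=\beta^{-c}$, where $c=c(r)$ is fixed in Case 3.

*Case 1: $R\ge2B$.* Then (9) gives $\lambda D\le\lambda DR^2\le Q'$.

*Case 2: $E\ge\kappa D$ or $R_\perp\ge\kappa$.* If $E\ge\kappa D$, then $\lambda D\le Q'/\kappa$. For the other alternative, keep only the components along $\ker A$ in $Q$. Since $P\nabla\nu=0$,

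$$Q\ge2\lambda\int P\nabla f\cdot\nabla\mu=-2\lambda\int\Delta_Pf\,\mathrm d(\mu-\nu)\ge2\lambda(DR_\perp^2-E).$$

Hence $\lambda D\le Q'/\kappa^2$.

*Case 3: $R<2B$, $E<\kappa D$ and $R_\perp<\kappa$.* Assume $M\ge(2B/\kappa)^{r+6}$, so that $\delta\le2\kappa$. For large $c$, Lemma 1(2) gives $\frac12\le\|g\|_2\le1$ and $\|\nabla g\|_2\lesssim1$.

Set $q=D/(D+\bar\nu)$. This is the logistic function evaluated at $U$ plus a constant. Each derivative of the logistic function is bounded, so

$$\|q\|_{C^{r+3}}\lesssim1$$

uniformly in $D$ and in $\min\bar\nu$. Apply Lemma 2 with $\Lambda\lesssim1$ to obtain $v$, and set $u=qv$. Then $\|v\|_\infty+\|u\|_{\mathcal A}\lesssim1$, with an exponent that does not depend on $c$.

Using $q\bar\nu=D(1-q)$, we get

$$\frac1D\int u^\uparrow\cdot\nabla f\,\mathrm d\mu=\int_{\mathbb T^r}(1-q)\,v\cdot\nabla g+\int u^\uparrow\cdot\nabla f\,\mathrm dm+\frac1D\int u^\uparrow\cdot\nabla f\,\mathrm d(\tilde\nu-\nu).$$

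By Lemma 1(3) and (8), the right side differs from $\int(1-q+qg)\,v\cdot\nabla g$ by at most $\beta^{c'}\kappa$, with $c'$ independent of $c$. Fix $c$ large enough that this error is at most $\frac12$. Lemma 2 then gives

$$\int u^\uparrow\cdot\nabla f\,\mathrm d\mu\ge\frac D2.$$

On the other hand, $q^2\le q$ and Lemma 1(1) give

$$\int|u^\uparrow|^2\mathrm d\mu\lesssim\int q\circ A\,\mathrm d\mu\le D\int_{\mathbb T^r}(1-q)+(D+E)\|q\circ A\|_{\mathcal A}\lesssim D.$$

By Cauchy–Schwarz in $L^2(\mu)$, we conclude that $S\ge\beta^{-c''}D$ for some $c''=c''(r)$. If $\lambda B^2\le\beta^{-c''}$, then (10) yields $D\le2\beta^{c''}Q'$. The conditions imposed on $M$ and $\lambda$ hold once $a_0$ is large enough. $\square$

### A.4 Control of the entropy

**Lemma 3.** *Let $0<\ell\le(2r\beta)^{-1/2}$ and $M\ge C_r\beta^6\ell^{-r-6}$, with $C_r$ sufficiently large. Then*

$$\mathrm{KL}(\mu\|\nu)\le\mathrm{KL}(\bar\mu\|\bar\nu)+\Gamma^2I,\qquad\mathrm{KL}(\bar\mu\|\bar\nu)\lesssim\ell^2I+\ell^{-1}D(\mu,\nu).$$

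*Proof.* Approximating $\sqrt\mu$ in $H^1$, we may assume that $\mu$ is smooth and positive. We use two standard log-Sobolev inequalities (Bakry et al., 2014). The uniform law on $\mathbb T^d$ satisfies $\mathrm{KL}\le I/2$, and an $\alpha$-strongly log-concave law on $\mathbb R^r$ satisfies $\mathrm{KL}\le I/(2\alpha)$.

Since $A\mathbb Z^d=\mathbb Z^r$, the kernel of $A:\mathbb T^d\to\mathbb T^r$ is the image of the homomorphism $\Gamma P:\mathbb T^d\to\mathbb T^d$. This map is $\Gamma$-Lipschitz, so the uniform law on each fibre of $A$ satisfies $\mathrm{KL}\le\Gamma^2I/2$. The conditional laws of $\nu$ on the fibres are uniform. The chain rule for KL therefore gives the first inequality. Jensen's inequality on the fibres and the lower bound on the singular values of $A$ also give $I(\bar\mu\|\bar\nu)\lesssim I$.

Now let $Y$ have law $\bar\mu$ or $\bar\nu$, and let $Z\sim N(0,\ell^2\mathrm{Id}_r)$ be independent of $Y$. Let $\gamma$ be the law of $Z$ modulo $2\pi$. When $Y\sim\bar\nu$, the law of $Z$ given $Y+Z=y\in\mathbb T^r$ is proportional to

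$$\exp\big(-U(y-z)-|z|^2/(2\ell^2)\big).$$

This law is $(2\ell^2)^{-1}$-strongly log-concave, because $\|\nabla^2U\|_{\mathrm{op}}\le r\beta$. When $Y\sim\bar\mu$, the conditional density acquires a factor proportional to $(\bar\mu/\bar\nu)(y-z)$. The chain rule gives

$$\mathrm{KL}(\bar\mu\|\bar\nu)\le\ell^2I(\bar\mu\|\bar\nu)+\mathrm{KL}(\bar\mu*\gamma\,\|\,\bar\nu*\gamma).$$

The ratio of the smoothed densities is at most $T=\|\gamma\|_\infty e^{\operatorname{osc}U}$, and $1+\log T\lesssim\ell^{-1}$. For $0\le t\le T$ we have $t\log t-t+1\le(1+\log T)|t-1|$. Hence

$$\mathrm{KL}(\bar\mu*\gamma\,\|\,\bar\nu*\gamma)\lesssim\ell^{-1}\|(\bar\mu-\bar\nu)*\gamma\|_2.$$

The last norm is $\mathrm{MMD}_w(\mu,\nu)$ for the weight with $w(A^\top j)=e^{-\ell^2|j|^2}$ for $j\ne0$, and $w=0$ elsewhere. The condition on $M$ puts this weight in $\mathcal W_M$. $\square$

*Proof of Theorem 1.* By (2), $D(\tilde\nu,\nu)\le E$. Lemma 3 with $\ell=(2r\beta)^{-1/2}$ thus gives $\mathrm{KL}(\mu\|\nu)\lesssim I+D+E$, once $a$ is large enough. Proposition 1 now yields

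$$\lambda\big(D(\mu,\tilde\nu)+\lambda\mathrm{KL}(\mu\|\nu)\big)\lesssim Q+\lambda E.\tag{11}$$

Take $\tilde\nu=\nu$, so that $E=0$, and enlarge $a$ if necessary. $\square$

## B Proof of Corollary 1

We follow the two-scale argument of Lelièvre (2009). The squared norm of the Wasserstein gradient at $\varrho$ is $Q_x+\lambda^2J$, where

$$Q_x=\int\Big|\nabla f+\lambda\nabla_x\log\frac\varrho\pi\Big|^2\mathrm d\varrho,\qquad J=\int\Big|\nabla_z\log\frac\varrho\pi\Big|^2\mathrm d\varrho .$$

Averaging over $z$ gives

$$\mathbb E_\varrho\Big[\nabla_x\log\frac\varrho\pi\,\Big|\,x\Big]=\nabla\log\frac\mu\nu+\Xi(x),\qquad\Xi(x)=\mathbb E_\varrho[\nabla_xH\,|\,x]-\mathbb E_\pi[\nabla_xH\,|\,x].$$

The log-Sobolev inequality implies $W_2^2\le2\,\mathrm{KL}/\alpha$ (Otto & Villani, 2000). Hence $\int|\Xi|^2\mathrm d\mu\le K^2J/\alpha^2$. Theorem 1 and Jensen's inequality give

$$\lambda\beta^{-a}\mathcal L(\mu)\le2Q_x+2\lambda^2K^2J/\alpha^2.$$

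Finally, $\mathrm{KL}(\varrho\|\pi)\le\mathrm{KL}(\mu\|\nu)+J/(2\alpha)$. Combining the two bounds proves the claim. $\square$

## C Proof of Theorem 2

**Lemma 4** (Chain rule). *Let $\mu_t$ be a weakly continuous solution of $\partial_t\mu_t=\nabla\cdot(\mu_tG_t)$. Suppose that $\mathrm{KL}(\mu_0\|\nu)<\infty$ and that $\|G_t\|^2_{L^2(\mu_t)}+I(\mu_t\|\nu)$ is integrable on bounded intervals. Then $\mathrm{KL}(\mu_t\|\nu)$ and $D(\mu_t,\tilde\nu)$ are absolutely continuous. For almost every $t$ and every critic $f_t$,*

$$\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\mu_t\|\nu)=-\int\nabla\log\frac{\mu_t}\nu\cdot G_t\,\mathrm d\mu_t,\qquad\frac{\mathrm d}{\mathrm dt}D(\mu_t,\tilde\nu)=-\int\nabla f_t\cdot G_t\,\mathrm d\mu_t.$$

*Proof.* The statement about KL is the standard Wasserstein chain rule (Ambrosio et al., 2008, Chapter 10; Erbar, 2010, for manifolds).

By (2), $D(\cdot,\tilde\nu)$ is Lipschitz for $W_2$, so it is absolutely continuous along the curve. Since $C^1(\mathbb T^d)$ is separable, for almost every $t$ the identity $\frac{\mathrm d}{\mathrm dt}\int\varphi\,\mathrm d\mu_t=-\int\nabla\varphi\cdot G_t\,\mathrm d\mu_t$ holds for all $\varphi\in C^1$ simultaneously. Fix such a $t$ at which $D(\mu_t,\tilde\nu)$ is differentiable. The function

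$$t'\mapsto D(\mu_{t'},\tilde\nu)-\int f_t\,\mathrm d(\mu_{t'}-\tilde\nu)$$

is nonnegative and vanishes at $t$. Its derivative at $t$ is therefore zero. $\square$

**Lemma 5** (Existence). *If $\tilde s$ is continuous and $\mathrm{KL}(\mu_0\|\nu)<\infty$, then (3) has a global solution with $s_t=\nabla\log\mu_t$.*

*Proof.* Solve

$$\partial_t\mu^n=\lambda\Delta\mu^n+\nabla\cdot\big(\mu^n(\nabla f^n_t-\lambda\tilde s)\big),$$

where $f_t^n$ is a critic of $(\mu^n_{\lfloor nt\rfloor/n},\tilde\nu)$. This equation is linear on each interval of length $1/n$, and its drift is bounded uniformly in $n$.

On any interval $[0,T]$, the usual entropy estimate bounds $\int_0^TI(\mu_t^n\|\nu)\,\mathrm dt$ uniformly in $n$. The curves are therefore equicontinuous in $W_2$. Along a subsequence, $\mu^n\to\mu$ uniformly in $W_2$ and $f^n\rightharpoonup f$ weakly in $L^2([0,T]\times\mathbb T^d)$. Since $\mathcal F$ is closed and convex, $f_t\in\mathcal F$ for almost every $t$.

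Each Fourier coefficient of $\mu_t^n$ converges uniformly in $t$, and (2) controls the Fourier tails of $f_t^n$ and $\nabla f_t^n$ uniformly. We may therefore pass to the limit in the equation and in the critic identity. The latter becomes

$$\int_0^T\!\!\int f_t\,\mathrm d(\mu_t-\tilde\nu)\,\mathrm dt=\int_0^TD(\mu_t,\tilde\nu)\,\mathrm dt.$$

Thus $f_t$ is a critic for almost every $t$. The Fisher information bound passes to the limit by lower semicontinuity. A diagonal argument in $T$ completes the proof. $\square$

*Proof of Theorem 2.* Let $\tilde{\mathcal L}_t=D(\mu_t,\tilde\nu)+\lambda\mathrm{KL}(\mu_t\|\nu)$. Lemma 4, Young's inequality and Assumption 2 give

$$\frac{\mathrm d}{\mathrm dt}\tilde{\mathcal L}_t\le-\frac Q2+\lambda^2\Big(\tau+\int\xi^2\,\mathrm d\bar\mu_t\Big).$$

By the Gibbs variational inequality and the bound $e^x\le1+2x$ on $[0,1]$,

$$\int\xi^2\,\mathrm d\bar\mu_t\le\beta^2\mathrm{KL}(\bar\mu_t\|\bar\nu)+\beta^2\log\int e^{\xi^2/\beta^2}\mathrm d\bar\nu\le\beta^2\mathrm{KL}(\bar\mu_t\|\bar\nu)+2\tau.$$

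Lemma 3 and Proposition 1 give

$$\lambda^2\beta^2\mathrm{KL}(\bar\mu_t\|\bar\nu)\lesssim\lambda^2\ell^2I+\lambda^2\ell^{-1}(D+E)\lesssim(\ell^2+\lambda/\ell)(Q+\lambda E).$$

Choose $\ell=\beta^{-c}$ with $c=c(r)$ large. Then choose $a$ large enough that Lemma 3 applies and the left side is at most $(Q+\lambda E)/4$. By (11), for some $c'=c'(r)$,

$$\frac{\mathrm d}{\mathrm dt}\tilde{\mathcal L}_t\le-\frac{Q+\lambda E}4+\lambda E+3\lambda^2\tau\le-\lambda\beta^{-c'}\tilde{\mathcal L}_t+\lambda E+3\lambda^2\tau.$$

Apply Grönwall's inequality, divide by $\lambda$, and use $D(\mu_0,\tilde\nu)\le2\sqrt M$. For $a\ge c'+2$, this is the first claim.

For the second claim, apply Hoeffding's inequality to real and imaginary parts:

$$\mathbb P\big(|\hat{\tilde\nu}(k)-\hat\nu(k)|>z|k|\big)\le4x^{|k|^2},\qquad x=e^{-Nz^2/4}.$$

If $4dx\le1$, the sum of these bounds over $k\ne0$ is at most $4((1+4x)^d-1)\le32dx$. Take $x=\eta/(32d)$. $\square$

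## D Proof of Theorem 3

Let $b=\beta/16$, $U(y)=b\sin^2y$ and $A\in\{\pm1\}^{1\times d}$. Assumption 1 holds with $r=1$. Fix a smooth function $\varphi$ on $\mathbb T$ with $|\varphi|\le1$, $\varphi(y+\pi)=-\varphi(y)$, and $\varphi=1$ on $[-\pi/4,\pi/4]$. Set

$$\varepsilon=\frac\lambda{2M},\qquad\mu_0=(1+\varepsilon\,\varphi\circ A)\,\nu.$$

Then $\int\varphi\,\mathrm d\bar\nu=0$ and $\int\varphi\,\mathrm d\bar\mu_0\ge\varepsilon/2$. Below, $C$ denotes an absolute constant.

*Step 1: the added force is small.* For each objective, the construction of Lemma 5 gives a trajectory of

$$\partial_t\mu_t=\lambda\Delta\mu_t+\nabla\cdot\big(\mu_t(\lambda\nabla V+F_t)\big).$$

We show that we can arrange $|F_t|\le\lambda$. In case (i), $F_t=0$.

In case (ii), $F_t=D(\mu_t,\nu)\nabla f_t$. We have $D(\mu_0,\nu)\le\varepsilon\sqrt M$ and $\mathrm{KL}(\mu_0\|\nu)\le\varepsilon^2$, so the initial objective is at most $\varepsilon^2M$. By Lemma 4 it does not increase. Therefore $|F_t|\le\sqrt2\,\varepsilon M\le\lambda$.

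In case (iii), the $2^{d-1}$ distinct lines $\mathbb ZA^\top$ meet only at the origin. We can thus choose $A$ with

$$\sum_{k\in\mathbb ZA^\top}|k|^6w(k)\le2^{1-d}M\le\lambda^2.$$

The last inequality uses $M/\lambda^2\le e^{\beta/128}$. If $\mu$ is a function of $Ax$, its $\mathrm{MMD}_w$ critic has spectrum in $\mathbb ZA^\top$, where we choose the zero critic when $\mu=\nu$. The construction of Lemma 5 preserves this property. Cauchy–Schwarz then gives $|F_t|=|\nabla f_t|\le\lambda$.

*Step 2: a small force does not cross the barrier.* Reparametrize the trajectory by $s=\lambda d\,t$. For every smooth $\psi$ on $\mathbb T$,

$$\Big|\frac{\mathrm d}{\mathrm ds}\int\psi\,\mathrm d\bar\mu_s-\int(\psi''-U'\psi')\,\mathrm d\bar\mu_s\Big|\le\int|\psi'|\,\mathrm d\bar\mu_s.\tag{12}$$

For $\psi=e^{U/2}$,

$$\psi''-U'\psi'+|\psi'|\le\psi\Big(b\cos2y-\frac{b^2}8\sin^22y+\frac12\Big).$$

For $b\ge24$, the bracket can be positive only if $\sin^22y\le12/b$ and $\cos2y>0$. At such points $U\le6$, so the right side is everywhere at most $Cb$. Moreover $\int e^{U/2}\mathrm d\bar\nu\le C$, because $\int e^{-U/2}$ and $\int e^{-U}$ are both of order $b^{-1/2}$. Since $\bar\mu_0\le2\bar\nu$, we obtain $\int e^{U/2}\mathrm d\bar\mu_s\le C(1+bs)$. Markov's inequality gives

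$$\bar\mu_s\{\sin^2y\ge\tfrac12\}\le C(1+bs)e^{-b/4}.$$

The derivatives of $\varphi$ are supported in this set. Applying (12) to $\varphi$, we find that for $t\le e^{\beta/256}=e^{b/16}$,

$$\int\varphi\,\mathrm d\bar\mu_s\ge\frac\varepsilon2-C(1+bs)^2e^{-b/4}\ge\frac\varepsilon2-C\beta^4e^{-b/8}.$$

Since $\varepsilon\ge e^{-b/16}/2$, the right side is at least $\varepsilon/4=\lambda/(8M)$ for large $\beta$. The theorem follows from $|\varphi|\le1$ and $\int\varphi\,\mathrm d\bar\nu=0$. $\square$

## E Background

**Kernel flows** Arbel et al. (2019) introduced the MMD gradient flow, and Kang et al. (2026) studied adaptive lengthscales. Both obtain global convergence under conditions assumed along the trajectory. Taking a supremum over kernels goes back to Sriperumbudur et al. (2009). The objective (1), the Fourier-feature form of Sup-MMD and the question of its rate come from DTS.

**Other ways around barriers** Birth-death dynamics attain barrier-independent asymptotic rates by creating and removing mass (Lu et al., 2019). The flow of Chewi et al. (2020) uses the spectral decomposition of the Langevin generator. Adaptive biasing flattens or tempers prescribed collective variables, and so changes the equilibrium (Lelièvre et al., 2008; 2025). The flow of (1) only transports mass, keeps $\nu$ as its equilibrium, and is not given $A$. In exchange, it uses target samples.

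**Score errors** Cao et al. (2026) show that $L^2(\nu)$-accurate scores do not suffice for Langevin dynamics. Koehler & Vuong (2024) obtain positive results for mixtures by initializing at the data. Theorem 2 uses the data in the objective, which allows any source of finite entropy.

**Tools** The treatment of the cross term in (9) is a form of flow interchange (Matthes et al., 2009). Lin & Rigollet (2026) use a related entropy inequality for kernel flows with uniform target. The term $g\nabla g$ in Lemma 1 is the porous-medium flux familiar from short-range interactions (Oelschläger, 1990). The Gaussian conditioning in Lemma 3 is a standard localization step (Chen & Eldan, 2022). The new steps are Lemmas 1 and 2, and their combination through the weight $D/(D+\bar\nu)$, which makes the estimate uniform in both $D$ and $\min\nu$.
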